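\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{The Least Duty Cycle that Sustains a Singularly Perturbed Multi-population SIS Epidemic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an SIS epidemic on $n$ nodes that form one mobile community and several isolated communities. The isolated communities evolve $1/\eps$ times faster, and a campaigner controls the contacts of the mobile community. No community sustains the infection alone, but together they do so at full contact. We ask for the least time average of the control, or duty cycle, that keeps the infection alive up to a time $T$. For $\eps$ below an explicit constant, and for $T$ superpolynomial in $n/\eps$ and subexponential in $n$, we prove that there is a sharp threshold over all non-anticipative policies. We identify its limiting value and, through a water-filling formula, its leading finite-population correction. A two-level hysteresis policy attains the threshold to this order. When $\log T=n^{o(1)}$, the correction is of order $n^{-1/2}$ for $\eps=O(n^{-1/2})$ but of order $1/\log n$ for fixed $\eps$, and we find the constants in both cases. For fixed $\eps$ and small $a$, a lifetime of $e^{an}$ costs an extra duty cycle asymptotically proportional to $1/\log(1/a)$.
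\end{abstract}

\section{Introduction}\label{sec:intro}

A campaigner who spreads content through a network often wants it to remain in circulation, and must pay for the contacts that keep it there. Akhil, Altman and Sundaresan \cite{aas} proposed a susceptible-infected-susceptible (SIS) model for such campaigns. It has $K$ isolated communities, which are linked only through a mobile community. The campaigner multiplies the contact rates of the mobile nodes by a control $u(t)\in[0,1]$. We call the time average of $u$ the \emph{duty cycle}. Three features of the model matter here.
\begin{itemize}
\item The infection survives by passing from the mobile community to an isolated one and back. Both passages are controlled, so effort is more effective in bursts than when it is spread evenly.
\item The isolated communities evolve $1/\eps$ times faster than the mobile one. The infection stored in them is quickly lost when a burst ends. This favors long bursts and long pauses.
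\item The population size $n$ is finite. A long burst runs out of susceptible nodes, and a long pause risks extinction.
\end{itemize}

For a fixed horizon and $\eps=C/\log n$, it is shown in \cite{aas} that a single switch from off to on nearly minimizes a linear cost, among controls with a bounded number of discontinuities. The authors note that the infection may die before the switch. They suggest rapid switching at the same duty cycle, and they leave the maximization of the survival probability open. This leads us to two questions.
\begin{itemize}
\item How small can the duty cycle be if the infection is to survive for a long time, and how does the answer depend on $n$?
\item Which policy achieves this?
\end{itemize}

We answer both when $\eps$ is below an explicit constant and the horizon $T$ satisfies $\log(n/\eps)\ll\log T\ll n$. Suppose that a small infection grows at rate $\lambda>0$ under $u=1$ and decays at rate $\mu_0$ under $u=0$. Growth and decay balance at the duty cycle $\theta_c=\mu_0/(\lambda+\mu_0)$. We prove that the best survival probability passes from $0$ to $1$ at the duty cycle $\theta_c(1+(1+o(1))G)$, where $G$ solves
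\begin{equation}\label{eq:water}
\int_{\omega}^{\infty}\Big(G-\frac1x-\frac{\alpha x}{n}\Big)_+\frac{dx}{x}=(1-\theta_c)\,\sigma .
\end{equation}
The quantities $\alpha$, $\omega\asymp\log T$ and $\sigma\asymp\eps$ are explicit. Informally, $x$ is the number of infected mobile nodes. The term $1/x$ is the price of noise at that level, and $\alpha x/n$ is the price of saturation. Levels below $\omega$ are too dangerous to visit regularly. Each on-off cycle loses $\sigma$ in the logarithm of the infection level. The campaigner spreads this loss by sweeping up and down through the levels at which the integrand is positive.

The proof has three steps.
\begin{enumerate}
\item Exponential estimates confine the process to a cone and locate the level $\omega$.
\item A Lyapunov function shows that no policy can do better than (\ref{eq:water}).
\item A second Lyapunov function shows that a hysteresis policy, which observes only the mobile community, attains (\ref{eq:water}).
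\end{enumerate}

The second step is the main technical difficulty. A general policy has no cycles to count. It may take fractional values, switch on the fast timescale, and react to every fluctuation of the isolated communities. We measure how far the infection is from its natural proportions by the ratio of a weighted $\ell^p$ norm to a weighted $\ell^1$ norm. We then give this measure a weight that increases with the infection level. The derivative of the weight is essentially the normalized integrand in (\ref{eq:water}).

The formula reveals some unexpected behavior. For fixed $\eps$, the threshold approaches its limit only logarithmically in $n$. When $\log T\ll\sqrt n$, the scale of $\eps$ that separates wide oscillations from an almost constant infection level is $n^{-1/2}$. Finally, for fixed $\eps$, a small surplus $\Delta$ in the duty cycle corresponds to a lifetime $e^{an}$ with $\log a\sim-\theta_c(1-\theta_c)\sigma/\Delta$. In the classical SIS model, by contrast, the lifetime exponent vanishes quadratically at the threshold \cite{ad}.

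{\it Related works:} Bena\"im and Strickler \cite{bs} showed that a Lyapunov exponent decides the persistence of a deterministic multitype SIS model under random switching. Prodhomme and Strickler \cite{ps} treated finite populations. For a given switching rule, they proved that the mean extinction time is at most logarithmic in the population size when the exponent is negative, and at least polynomial when it is positive. Here the rule is optimized and depends on $n$, and the duty cycle tends to its critical value.

The effect of the switching frequency on linear growth rates was studied by Katriel \cite{kat} and by Monmarch\'e, Schreiber and Strickler \cite{mss}. Theorem 1 of \cite{mss} expresses the effect of one slow cycle between irreducible matrices through logarithms of inner products of Perron vectors. Our $\sigma$ is that expression up to sign, although one of our two matrices is reducible. Sheffield \cite{shef} found oscillating policies to be optimal in a linearized SEIR model. These linear models have neither saturation nor demographic noise. Champagnat and Claisse \cite{cc} proved the existence of optimal Markov controls for survival problems, and Horiguchi and Kobayashi \cite{hk} studied the prevention of extinction under an entropic cost. We know of no earlier determination of the finite-population correction to the least duty cycle.

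We borrow three further ideas. The scale $\sqrt n$ at which noise and saturation balance is known from the critical SIS process \cite{dl}. The decay of Perron-weighted $\ell^p$ norms is an instance of the general relative entropy inequality \cite{mmp}. Area conditions of the form (\ref{eq:water}) characterize optimal reorder policies in inventory theory \cite{zheng}. There the switching cost is part of the problem statement, whereas here it has to be extracted from the dynamics. Our proofs use none of these results.

{\it Organization:} Section \ref{sec:model} defines the model, and Section \ref{sec:main} contains the theorems. Section \ref{sec:drift} develops the drift estimates. The lower bound on the duty cycle is proved in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}. Section \ref{sec:conclusion} lists what remains open. Appendix \ref{app:level} analyzes (\ref{eq:water}), and Appendix \ref{app:apriori} proves the exponential estimates.

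\section{Model}\label{sec:model}

We use the $(\eps,n)$-system of \cite{aas}. Community $0$ is mobile, and communities $1,\dots,K$ are isolated, with $K\ge1$. Community $k$ has $m_kn$ nodes, which we take to be an integer, and $X_k(t)$ of them are infected at time $t$. Write $X=(X_0,\dots,X_K)$. Sums without limits run over $k=1,\dots,K$.

Under the control value $u\in[0,1]$, the coordinate $X_k$ increases by one at rate $q_k^+$ and decreases by one at rate $q_k^-$, where
\begin{align*}
q_0^+&=u\Big(m_0-\frac{X_0}{n}\Big)\Big(\gamma_0X_0+\sum\nu_kX_k\Big), & q_0^-&=\mu_0X_0,\\
q_k^+&=\eps^{-1}\Big(m_k-\frac{X_k}{n}\Big)(\gamma_kX_k+u\nu_kX_0), & q_k^-&=\eps^{-1}\mu_kX_k,\qquad k\ge1 .
\end{align*}
The parameters $m_k,\gamma_k,\nu_k,\mu_k$ are positive and fixed. The state $X=0$ is absorbing. The generator is affine in the control: $\cL_u=u\cL_1+(1-u)\cL_0$.

An \emph{admissible} policy $\pi$ is any non-anticipative, possibly randomized, choice of a measurable path $u(\cdot)$. It may observe all communities, and its discontinuities are not restricted. Its duty cycle over the horizon $T$ is
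\[
U=\frac1T\int_0^Tu(t)\,dt .
\]
The best survival probability and the least duty cycle are
\[
P_\star(\theta)=\sup_\pi P^\pi\{X(T)\ne0,\ U\le\theta\},\qquad
\theta_\star=\inf\{\theta:P_\star(\theta)\ge1/2\}.
\]
A policy can always be switched off for good once it has spent $\theta T$. Hence $P_\star(\theta)$ is also the best survival probability under the hard constraint $U\le\theta$.

For integers $x_-<x_+$, the \emph{hysteresis policy} starts with $u=0$. It switches to $u=1$ whenever $X_0$ falls to $x_-$, and back to $u=0$ whenever $X_0$ rises to $x_+$.

\section{Statements of the Main Results}\label{sec:main}

Let $b_k=\mu_k-m_k\gamma_k$. The reproduction number at full contact is
\[
R_0=\frac1{\mu_0}\Big(m_0\gamma_0+\sum\frac{m_0m_k\nu_k^2}{b_k}\Big).
\]
We let $n\to\infty$ along any sequence, allow $\eps$ and $T$ to depend on $n$, and assume the following.
\begin{itemize}
\item[({\bf A1})] $b_k>0$ for $k=0,\dots,K$, and $R_0>1$.
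\item[({\bf A2})] $0<\eps\le\eps_0$ for a constant $\eps_0<\min_{k\ge1}b_k/\mu_0$.
\item[({\bf A3})] $X_0(0)\ge c_0n$ for a constant $c_0>0$.
\item[({\bf A4})] $\log(n/\eps)=o(\log T)$ and $\log T=o(n)$.
\end{itemize}
Assumption ({\bf A1}) is the regime of \cite[Sec.~V]{aas}, in which the infection is sustained only by cross-community contact. Assumption ({\bf A2}) says that during a pause the isolated communities lose the infection faster than the mobile one.

For $\eps\in[0,\eps_0]$, let $\lambda$ be the unique positive root of
\begin{equation}\label{eq:lambda}
\lambda+b_0=\sum\frac{m_0m_k\nu_k^2}{b_k+\eps\lambda}.
\end{equation}
It exists because $R_0>1$, and it is a smooth function of $\eps$. Define
\begin{align*}
\Lambda&=\lambda+\mu_0, & \theta_c&=\frac{\mu_0}{\Lambda}, &
\sigma&=\log\Big(1+\eps\sum\frac{m_0m_k\nu_k^2}{(b_k+\eps\lambda)^2}\Big),\\
\omega&=\frac{\log T}{\log R_0}, & H(x)&=\frac1x+\frac{\alpha x}{n}, &
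\alpha&=\frac1{m_0}+\frac{m_0}{\mu_0R_0}\sum\frac{m_k\mu_k\nu_k^3}{b_k^3}.
\end{align*}
Note that $\theta_c$ depends on $\eps$ and tends to $1/R_0$ as $\eps\to0$. Let $G$ be the unique solution of (\ref{eq:water}). It tends to zero, by Proposition \ref{prop:level} in Appendix \ref{app:level}.

Our first result applies to all admissible policies.

\begin{theorem}\label{thm:lower}
Assume ({\bf A1})--({\bf A4}). For every $\delta\in(0,1)$,
\[
P_\star\big(\theta_c(1+(1-\delta)G)\big)\to0 .
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Section \ref{sec:lower}.
\end{IEEEproof}

A hysteresis policy matches this bound.

\begin{theorem}\label{thm:upper}
Assume ({\bf A1})--({\bf A4}). For every $\delta>0$ there are levels $x_-<x_+$, depending on $n$, whose hysteresis policy $\pi$ satisfies
\[
P^\pi\big\{X(T)\ne0,\ U\le\theta_c(1+(1+\delta)G)\big\}\to1 .
\]
\end{theorem}
\begin{IEEEproof}
The levels are constructed in Section \ref{sec:upper}, where the theorem is proved.
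\end{IEEEproof}

Solving (\ref{eq:water}) now gives explicit asymptotics. Put $S=\sum m_0m_k\nu_k^2/b_k^2$, so that $\sigma\sim\eps S$ as $\eps\to0$.

\begin{theorem}\label{thm:regimes}
Assume ({\bf A1})--({\bf A4}). Then $\theta_\star-\theta_c\sim\theta_cG$. In particular, the following hold.
\begin{itemize}
\item[(a)] If $L:=\log\big(\eps n/\max\{\log T,1/\eps\}\big)\to\infty$, then
\[
\theta_\star-\theta_c\sim\frac{\theta_c(1-\theta_c)\,\sigma}{L}.
\]
\item[(b)] If $\eps\sqrt n\to\tau\in[0,\infty)$ and $\log T=o(\sqrt n)$, then
\[
\theta_\star-\theta_c\sim\frac{2\cosh z}{R_0}\sqrt{\frac{\alpha}{n}},
\]
where $z\ge0$ solves $4\sqrt\alpha\,(z\cosh z-\sinh z)=(1-1/R_0)S\tau$.
\item[(c)] If $\eps n+\sqrt n=o(\log T)$, then $\theta_\star-\theta_c\sim\alpha\log T/(nR_0\log R_0)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The function $P_\star$ is nondecreasing, so the first assertion follows from Theorems \ref{thm:lower} and \ref{thm:upper}. The rest follows from Proposition \ref{prop:level}.
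\end{IEEEproof}

If $\log T=n^{o(1)}$ and $\eps$ is fixed, part (a) gives the correction $\theta_c(1-\theta_c)\sigma/\log n$. For the same horizons and the scaling $\eps=C/\log n$ of \cite{aas}, it gives $\theta_c(1-\theta_c)SC/(\log n)^2$. Part (a) also extends to exponential horizons with a small exponent.

\begin{theorem}\label{thm:exp}
Assume ({\bf A1})--({\bf A3}), fix $\eps$, and let $T=e^{an}$. Then
\[
\lim_{a\downarrow0}\ \limsup_{n\to\infty}\ \big|(\theta_\star-\theta_c)\log(1/a)-\theta_c(1-\theta_c)\sigma\big|=0 .
\]
\end{theorem}
\begin{IEEEproof}
Otherwise the absolute value stays bounded away from zero along some $a_i\to0$ and $n_i\to\infty$, and we may choose $n_i$ so large that $a_in_i/\log n_i\to\infty$. This sequence satisfies ({\bf A4}) and has $L\sim\log(1/a_i)$, which contradicts Theorem \ref{thm:regimes}(a).
\end{IEEEproof}

It is instructive to compare with the constant control $u\equiv\theta$, which is the limit of infinitely rapid switching. Its reproduction number is $(\theta m_0\gamma_0+\theta^2\sum m_0m_k\nu_k^2/b_k)/\mu_0$. At $\theta=\theta_c$ this is less than one, by (\ref{eq:lambda}) and because ({\bf A2}) gives $\theta_c/b_k<1/(b_k+\eps\lambda)$. In the numerical example of \cite[Sec.~V]{aas}, a constant control becomes supercritical only at $\theta\approx0.45$, whereas $1/R_0\approx0.21$.

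\section{Drift Estimates}\label{sec:drift}

\subsection{Preliminaries}

By passing to subsequences, it suffices to prove Theorems \ref{thm:lower} and \ref{thm:upper} in two cases.
\begin{itemize}
\item \emph{Case 1:} $\eps\to0$.
\item \emph{Case 2:} $\eps$ is bounded away from zero. Then $L\to\infty$.
\end{itemize}
Fix a small $\eta>0$. The positive constants $c,C$ and the bounds implicit in $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$ and on the fixed parameters. They are uniform in the state and in the policy. The constant in $O(\eta)$ does not depend on $\eta$. All inequalities are meant for large $n$. We shall often use that $\sigma\asymp\eps$ and that any power of $n/\eps$ is $T^{o(1)}$.

For $k\ge1$ put
\[
\beta_k=b_k+\eps\lambda,\qquad r_k=\frac{m_k\nu_k}{\beta_k},\qquad w_k=\frac{m_0\nu_k}{\beta_k},\qquad a_k=r_kw_k .
\]
Then $e^\sigma=1+\eps\sum a_k$, and (\ref{eq:lambda}) reads $\lambda+b_0=\sum a_k\beta_k$. Let $f_0=X_0$ and $f_k=X_k/r_k$. We measure the size of the infection by its reproductive value
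\[
h=X_0+\eps\sum w_kX_k=f_0+\eps\sum a_kf_k,\qquad y=\log h .
\]
Call $X$ \emph{aligned} if $|f_k-f_0|\le\eta f_0$ for all $k$.

Proposition \ref{prop:apriori} in Appendix \ref{app:apriori} provides constants $Q$, $B_\pm$ and $c_1$, and shows that the process spends almost all of its lifetime in $[0,T]$ in
\[
\cC=\{X:\ h\ge c_1\omega,\ X_k\le Q_1h\text{ for all }k\ge1\},\qquad Q_1=Q(1+c_1^{-1}\log R_0).
\]
On $\cC$ we have $h\to\infty$ uniformly, $q_0^\pm=O(h)$, and $q_k^\pm=O(h/\eps)$ for $k\ge1$.

On smooth functions we split the generator as
\[
\cL_u=\cA_u-\cS_u+\cI_u .
\]
The linear drift $\cA_u$ and the saturation $\cS_u$ are the first-order differential operators determined by
\begin{align*}
\cA_uX_0&=-\mu_0X_0+um_0\Big(\gamma_0X_0+\sum\nu_kX_k\Big), & \cS_uX_0&=\frac{uX_0}{n}\Big(\gamma_0X_0+\sum\nu_kX_k\Big),\\
\cA_uX_k&=\eps^{-1}(-b_kX_k+um_k\nu_kX_0), & \cS_uX_k&=\frac{X_k}{\eps n}(\gamma_kX_k+u\nu_kX_0).
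\end{align*}
The noise term is the Taylor remainder
\[
\cI_u\varphi=\sum_{k=0}^K\sum_\pm q_k^\pm\big[\varphi(X\pm e_k)-\varphi(X)\mp\partial_k\varphi(X)\big].
\]

\subsection{Growth of the Reproductive Value}

Define
\begin{gather*}
D=\frac1h\sum(b_k-\eps\mu_0)w_kX_k,\qquad
\Gamma_u=q_0^++q_0^-+\eps^2\sum w_k^2(q_k^++q_k^-),\\
\ell_s=\frac{\cS_1h}{h},\qquad \ell_d=\frac{\lambda}{2h}+\frac{\Gamma_1}{2h^2},\qquad \ell=\ell_s+\ell_d .
\end{gather*}
By ({\bf A2}), $D\asymp\sum X_k/h$. In particular, $D$ is nonnegative and is bounded on $\cC$.

\begin{prop}\label{prop:h}
We have $\cA_1h=\lambda h$ and $\cA_0h=-(\mu_0+D)h$. On $\cC$ we have $\Gamma_u=O(h)$, $\ell=O(H(h))$ and, for $z\in[0,1]$,
\begin{equation}\label{eq:Ilog}
\cI_u\log(h+z)=-\frac{\Gamma_u}{2h^2}+O(h^{-2}).
\end{equation}
There are constants $A_\pm>0$, equal to $1+O(\eta)$ in Case 1, such that every aligned $X\in\cC$ satisfies
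\begin{equation}\label{eq:loss}
A_-\Lambda H(h)\le\ell\le A_+\Lambda H(h).
\end{equation}
\end{prop}
\begin{IEEEproof}
In $\cA_1h$, the coefficient of $X_0$ is $-b_0+\sum w_km_k\nu_k=\lambda$, and that of $X_k$ is $m_0\nu_k-w_kb_k=\eps\lambda w_k$. The formula for $\cA_0h$ is immediate. The bounds on the rates give $\Gamma_u=O(h)$, and Taylor's formula gives (\ref{eq:Ilog}). Next,
\[
n\,\cS_1h=X_0\Big(\gamma_0X_0+\sum\nu_kX_k\Big)+\sum w_kX_k(\gamma_kX_k+\nu_kX_0).
\]
This is $O(h^2)$ on $\cC$ and is of order exactly $h^2$ when $X$ is aligned. Also $\ell_d\asymp1/h$. This proves the remaining claims, except for the values of $A_\pm$ in Case 1.

In Case 1, an aligned state has $X_0=(1+o(1))h$ and $X_k=(1+O(\eta))r_kh$. We have $m_0(\gamma_0+\sum\nu_kr_k)=\Lambda$. At $\eps=0$ we also have $\Lambda=\mu_0R_0$ and $\gamma_kr_k+\nu_k=\nu_k\mu_k/b_k$. Substitution gives
\[
n\,\cS_1h=(1+O(\eta))\Lambda\alpha h^2,\qquad \Gamma_1=(1+O(\eta))(\Lambda+\mu_0)h+O(h^2/n).
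\]
Since $\lambda+\Lambda+\mu_0=2\Lambda$ and $1/n=o(H(h))$, we get $\ell=(1+O(\eta))\Lambda H(h)$.
\end{IEEEproof}

\subsection{A Measure of Misalignment}

Fix an even integer $p\ge1/\eta$. For $X\ne0$ define
\[
\|f\|_p^p=e^{-\sigma}\Big(f_0^p+\eps\sum a_kf_k^p\Big),\qquad \|f\|_1=e^{-\sigma}h,\qquad
J=\log\frac{\|f\|_p}{\|f\|_1},\qquad j=\frac J\sigma .
\]
The weights in these norms sum to one and are at least $c\eps$. Hence $0\le J\le\log(C/\eps)$, and $J=0$ exactly when all $f_k$ are equal. On the \emph{axis} $X_1=\dots=X_K=0$ we have $j=1-1/p$.

\begin{prop}\label{prop:J}
The following hold.
\begin{itemize}
\item[(i)] $\cA_0J\le D$, and $\partial_kJ\ge-\partial_kh/h$ for $k=0,\dots,K$.
\item[(ii)] On the cone where $X_k\le2Q_1h$ for all $k\ge1$, the derivatives of $j$ of order $m=0,\dots,3$ are $O(h^{-m})$.
\item[(iii)] There are $\vartheta\in(0,\eta)$ and $c>0$ with the following properties on $\cC$. If $j\le2\vartheta$, then $X$ is aligned. If $j\ge\vartheta$, then $\cA_1J\le-c$.
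\end{itemize}
\end{prop}
\begin{IEEEproof}
The norm $\|f\|_p$ is nondecreasing in each coordinate, and ({\bf A2}) gives $\cA_0f_k\le-\mu_0f_k$ for every $k$. Thus $\cA_0\log\|f\|_p\le-\mu_0$, and (i) follows from Proposition \ref{prop:h}.

For $u=1$ we have
\[
\cA_1f_0=\lambda f_0+\sum a_k\beta_k(f_k-f_0),\qquad \cA_1f_k=\lambda f_k+\eps^{-1}\beta_k(f_0-f_k).
\]
Therefore $\cA_1J=-E$, where
\[
E=\frac{\sum a_k\beta_k(f_k-f_0)(f_k^{p-1}-f_0^{p-1})}{f_0^p+\eps\sum a_kf_k^p}.
\]
Both $j$ and $E$ are homogeneous of degree zero in $X$. We may thus work on the compact set
\[
\mathcal K=\{(\eps,X)\in[0,\eps_0]\times\mathbb R_+^{K+1}:\ h=1,\ X_k\le2Q_1\text{ for all }k\ge1\}.
\]
Near $\mathcal K$, the function $J$ is smooth in $(\eps,X)$ and vanishes identically at $\eps=0$, where $\sigma$ has a simple zero. So $j$ extends smoothly to a neighborhood of $\mathcal K$, which proves (ii). At the points of $\mathcal K$ with $\eps=0$ we have $f_0=1$ and
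\[
j=\frac{\sum a_k\big(f_k^p/p-f_k+1-1/p\big)}{\sum a_k}.
\]
Each summand is nonnegative and vanishes only at $f_k=1$. Hence, on all of $\mathcal K$, the continuous nonnegative functions $j$ and $E$ vanish exactly where $f_0=\dots=f_K$. Part (iii) follows by compactness.
\end{IEEEproof}

Fluctuations of the fast coordinates contribute $O(1/h)$ to the drift of $J$. This is as large as the effect we want to measure, so we flatten $J$ near its minimum. Choose a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,\vartheta]$ and $\chi'=1$ on $[2\vartheta,\infty)$. Put
\[
\Phi=\sigma\chi(j),\qquad \sigma_1=\sigma\chi(1-1/p).
\]
We write $\chi'$ for $\chi'(j)$, and likewise $\chi''$. We have $0\le\chi'\le1$ and $j-2\vartheta\le\chi(j)\le j\chi'$. In particular, $\sigma_1$, which is the value of $\Phi$ on the axis, lies in $[(1-3\eta)\sigma,\sigma]$. On $\cC$, Proposition \ref{prop:J} gives
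\begin{equation}\label{eq:Phi}
0\le\Phi\le C\sigma\chi',\qquad \cA_1\Phi\le-c\chi',\qquad \cA_0\Phi\le D,\qquad \cS_1\Phi=O(\chi'h/n).
\end{equation}
The last bound uses $\cS_1X_k=O(h^2/(\eps n))$ and $\partial_kJ=O(\sigma/h)$.

\begin{prop}\label{prop:noise}
Let $s$ be a smooth function, possibly depending on $n$. Suppose that $s$ and its first three derivatives are $O(1)$, and that $\sigma(|s'|+|s''|)=o(1)$ uniformly. Then, on $\cC$ and for any constant $z\in[0,\sigma]$,
\[
\cI_1[s(y)(\Phi-z)]=o(\chi'+1/h),\qquad \cI_0[s(y)(\Phi-\sigma_1)]=O(D/h),\qquad \Phi-\sigma_1=O(\sigma D).
\]
\end{prop}
\begin{IEEEproof}
The derivatives of $s(y)(\Phi-z)$ of order $m\le3$ are $O(\sigma h^{-m})$. We expand $\cI_1$ to second order. The total jump rate is $O(h/\eps)$, so the remainder is $O(h^{-2})$.

The second-order terms in which both derivatives fall on $\Phi$ contribute $O((\chi'+\chi'')/h)$. Since $\chi'$ is nonnegative and has a bounded second derivative, $\chi''\le C\sqrt{\chi'}$. Thus $\chi''/h\le\chi'h^{-1/2}+Ch^{-3/2}$, and these terms are $o(\chi'+1/h)$.

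The other second-order terms are $O(\sigma(|s'|+|s''|)/h^2)$ before multiplication by the rates. For $k\ge1$ they carry a further factor $\eps$, because $\partial_kh=\eps w_k$. They therefore contribute $O(\sigma(|s'|+|s''|)/h)=o(1/h)$. This proves the first estimate.

Now join $X$ to the axis point $(h,0,\dots,0)$ by a segment. It has length $O(Dh)$, it stays in the cone, and $h$ is constant on it. Both $\Phi-\sigma_1$ and $\partial_0^2[s(y)(\Phi-\sigma_1)]$ vanish on the axis. Hence they are $O(\sigma D)$ and $O(\sigma D/h^2)$, respectively. The same argument applies at points between $X$ and $X-e_0$, so coordinate $0$ contributes $O(D/h)$ to $\cI_0$. For $u=0$ and $k\ge1$, the rates are $O(X_k/\eps)=O(Dh/\eps)$ and the second derivatives are $O(\sigma/h^2)$. These coordinates also contribute $O(D/h)$.
\end{IEEEproof}

\section{Extinction Below the Threshold}\label{sec:lower}

\subsection{The Lyapunov Function}

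Let $G(t_1,t_2,t_3)$ be the solution of (\ref{eq:water}) when $H$, $\omega$ and the right-hand side are multiplied by $t_1$, $t_2$ and $t_3$, respectively. Put
\[
G_1=G(e^{-\eta}A_-,\,e^{-\eta}B_-,\,1).
\]
In both cases, Proposition \ref{prop:level} gives $G_1=(1+O(\eta))G$. The function
\[
y\mapsto\big(G_1-e^{-\eta}A_-H(e^y)\big)_+\,\mathbf 1\{e^y\ge e^{-\eta}B_-\omega\}
\]
is bounded by $G_1$ and has integral $(1-\theta_c)\sigma$. Let $g$ be its convolution with a fixed smooth probability density supported in $[-\eta,\eta]$. Then $g$ has the same integral, and $g,g',g''$ are $O(\min\{\sigma,G\})$. Since $H(e^{y+v})\le e^{|v|}H(e^y)$, we have
\begin{equation}\label{eq:g}
g(y)\ge\big(G_1-A_-H(e^y)\big)_+\qquad\text{whenever }e^y\ge B_-\omega .
\end{equation}
Define
\[
s(y)=\eta+\frac{1-2\eta}{(1-\theta_c)\sigma}\int_{-\infty}^yg(v)\,dv .
\]
This function satisfies the hypotheses of Proposition \ref{prop:noise}. As $1-\theta_c=\lambda/\Lambda$,
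\begin{equation}\label{eq:s}
\eta\le s\le1-\eta,\qquad \lambda\sigma s'=(1-2\eta)\Lambda g=O(G).
\end{equation}
With $z=1/2-\eta$, let
\[
W(X)=\log(h+z)+s(y)(\Phi-\sigma_1)\quad\text{for }X\ne0,\qquad W(0)=0 .
\]

\begin{prop}\label{prop:W}
If $X\in\cC$ and $h\ge B_-\omega$, then for all $u\in[0,1]$,
\begin{equation}\label{eq:W}
\cL_uW\le\Lambda\big(1-(1-7\eta)G_1\big)u-\mu_0 .
\end{equation}
\end{prop}
\begin{IEEEproof}
Both sides are affine in $u$, so it suffices to treat $u=0$ and $u=1$.

(a) \emph{Saturation.} We have $s'(\Phi-\sigma_1)=O(G)=o(1)$. Proposition \ref{prop:J}(i) then gives $\partial_kW\ge(1-s\chi'-o(1))\,\partial_kh/h$. The coefficients of $\cS_u$ are nonnegative, and $1-s\chi'\ge\max\{\eta,1-\chi'\}$. Hence
\begin{equation}\label{eq:sat}
\cS_uW\ge(1-o(1))(1-\chi')\,\frac{\cS_uh}{h}\ge0 .
\end{equation}

(b) \emph{The control is off.} Proposition \ref{prop:noise} gives $s'(\Phi-\sigma_1)=o(D)$. By (\ref{eq:Phi}) and (\ref{eq:s}),
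\[
\cA_0W=-(\mu_0+D)\Big[\frac h{h+z}+s'(\Phi-\sigma_1)\Big]+s\,\cA_0\Phi
\le-\mu_0+\frac{\mu_0z}{h}-\eta D+o(D).
\]
Also $\Gamma_0\ge\mu_0X_0=\mu_0h(1-O(D))$. So (\ref{eq:Ilog}) and Proposition \ref{prop:noise} give
\[
\cI_0W\le-\frac{\mu_0}{2h}+O(D/h+h^{-2}).
\]
Together with (\ref{eq:sat}), these yield $\cL_0W\le-\mu_0-(\eta-o(1))(D+\mu_0/h)\le-\mu_0$.

(c) \emph{The control is on.} Here
\[
\cA_1W=\lambda-\frac{\lambda z}{h}+O(h^{-2})-\lambda s'(\sigma_1-\Phi)+s\,\cA_1\Phi,\qquad
\cI_1W=-\frac{\Gamma_1}{2h^2}+o(\chi'+1/h).
\]
Since $\ell_d\ge\lambda/(2h)$, we have $\lambda z/h+\Gamma_1/(2h^2)\ge(1-2\eta)\ell_d$. Using (\ref{eq:Phi}), (\ref{eq:sat}) and $s\ge\eta$, we find a constant $c>0$ such that
\begin{equation}\label{eq:on}
\lambda-\cL_1W\ge(1-3\eta)(1-\chi')\,\ell+c\chi'+\lambda s'(\sigma_1-\Phi).
\end{equation}
If $j>2\vartheta$, then $\chi'=1$, and the right-hand side is at least $c-O(G)\ge\Lambda G_1$.

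If $j\le2\vartheta$, then $X$ is aligned. By (\ref{eq:loss}) and $c\ge\Lambda G_1$, the first two terms in (\ref{eq:on}) sum to at least
\[
(1-3\eta)\Lambda\min\{A_-H(h),G_1\}.
\]
Moreover $\sigma_1-\Phi\ge(1-5\eta)\sigma$. By (\ref{eq:g}) and (\ref{eq:s}), the third term is at least
\[
(1-7\eta)\Lambda\big(G_1-A_-H(h)\big)_+ .
\]
The minimum and the positive part add up to $G_1$. Thus in every case $\cL_1W\le\lambda-(1-7\eta)\Lambda G_1$, which is (\ref{eq:W}) at $u=1$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:lower}}

Fix an admissible policy. On the whole state space $|W|=O(\log(n/\eps))$, and the total jump rate is $O(n/\eps)$. Hence $|\cL_uW|\le T^{o(1)}$, and the martingale
\[
M(t)=W(X(t))-W(X(0))-\int_0^t\cL_{u(v)}W(X(v))\,dv
\]
satisfies $\mathbb E^\pi M(T)^2\le T^{1+o(1)}$. By Proposition \ref{prop:apriori} and Markov's inequality, the following hold with probability $1-o(1)$, uniformly in the policy.
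\begin{itemize}
\item $|M(T)|\le T^{2/3}$.
\item $X(t)\in\cC$ whenever $t\le T$ and $h(X(t))\ge B_-\omega$.
\item The time in $[0,T]$ spent in $\{0<h<B_-\omega\}$ is at most $T^{1-c}$.
\end{itemize}
Suppose in addition that $X(T)\ne0$. Then (\ref{eq:W}) holds outside a set of times of length at most $T^{1-c}$. Integrating and dividing by $T$, we get, for some $c'>0$,
\[
\Lambda\big(1-(1-7\eta)G_1\big)U\ge\mu_0-T^{-c'} .
\]
Since $G\ge2\sqrt{\alpha/n}$, we have $T^{-c'}=o(G)$. It follows that $U\ge\theta_c(1+(1-O(\eta))G)$. Taking $\eta$ small in terms of $\delta$ proves the theorem.\hfill$\IEEEQEDclosed$

\section{Survival Under a Hysteresis Policy}\label{sec:upper}

\subsection{Choice of the Levels}

Let $G_2=G(A_+,B_+,1+4\eta)$ and $G_3=(1+\eta)G_2$. By Proposition \ref{prop:level}, $G_3=(1+O(\eta))G$. Let $x_-$ and $x_+$ be the smallest and largest integers in the interval
\[
\{x\ge B_+\omega:\ A_+H(x)\le G_3\}.
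\]
Then $1/x_-=O(G)$ and $x_+=O(nG)=o(n)$.

Some $x'\ge B_+\omega$ has $A_+H(x')\le G_2$, and $H(tx')\le tH(x')$ for $t\ge1$. So the interval contains $[x',(1+\eta)x']$, and $x_+/x_-\ge1+\eta/2$. On $[x',(1+\eta/2)x']$, raising the level from $G_2$ to $G_3$ increases $(G_2-A_+H)_+$ by at least $\eta G_2/2$. This adds at least $cG$ to its integral, while rounding the endpoints removes only $O(G/x_-)=o(G)$. Hence
\begin{equation}\label{eq:area}
\int_{x_-}^{x_+}\big(G_3-A_+H(x)\big)\frac{dx}{x}\ge(1+4\eta)(1-\theta_c)\sigma .
\end{equation}
In particular, $\sigma/\log(x_+/x_-)=O(G)=o(1)$.

\subsection{Proof of Theorem \ref{thm:upper}}

We use one potential for each value of the control. Define
\[
F(y)=2\eta\sigma-\frac\Lambda\lambda\int_{\log x_-}^{y}\big(G_3-A_+H(e^v)\big)\,dv .
\]
Then $F(\log x_-)=2\eta\sigma$, and (\ref{eq:area}) gives $F(\log x_+)\le-(1+2\eta)\sigma$.

Let $0<s_-<s_+$ be constants, to be chosen in step (a) below. Let $s$ be smooth and nondecreasing, equal to $s_-$ for $y\le\frac12\log(x_-x_+)$ and to $s_+$ for $y\ge\log x_+$. We can take its first three derivatives to be $O(1/\log(x_+/x_-))$, so that Proposition \ref{prop:noise} applies. Put
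\[
V_0=\log(X_0+1/2),\qquad V_1=\log(h+1/2)+F(y)-s(y)\Phi .
\]

By Proposition \ref{prop:apriori}, with probability $1-o(1)$ we have
\begin{equation}\label{eq:good}
h\ge c_1x_-\quad\text{and}\quad X_k\le Q(X_0+\log T)\ \text{ for all }k\ge1
\end{equation}
throughout $[0,T]$. On this event the infection survives and $X$ stays in $\cC$. Steps (a)--(c) concern states that satisfy (\ref{eq:good}). While the control is on, and at the switches, such states have $c_1x_-\le h\le Cx_+$. There $H(h)$, $F'$ and $F''$ are all $O(G)$.

(a) \emph{Switching does not lower the potential.} At a switch, $X_0=x_\pm\ge\omega$, so $X_k=O(X_0)$ for all $k$. It follows that
\[
0\le\log(h/X_0)\le C\sigma,\qquad F(y)=F(\log x_\pm)+o(\sigma).
\]
When the control is switched on, $s(y)=s_-$, because $\sigma=o(\log(x_+/x_-))$. Hence
\[
V_1-V_0\ge2\eta\sigma-o(\sigma)-Cs_-\sigma ,
\]
which is nonnegative if $s_-$ is small enough. When the control is switched off, $s(y)=s_+$ and
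\[
V_0-V_1\ge-\log(h/X_0)+(1+2\eta)\sigma-o(\sigma)+s_+\Phi .
\]
If $X$ is aligned, then $h/X_0\le1+(1+\eta)(e^\sigma-1)\le e^{(1+\eta)\sigma}$, and the right-hand side is nonnegative. Otherwise $\Phi\ge\sigma\chi(2\vartheta)>0$, and the right-hand side is nonnegative if $s_+$ is large enough.

(b) \emph{The control is off.} Here $X_0>x_-$, so
\[
\cL_0V_0=\mu_0X_0\log\frac{X_0-1/2}{X_0+1/2}=-\mu_0+O(x_-^{-2})=-\mu_0+o(G).
\]

(c) \emph{The control is on.} By Proposition \ref{prop:h},
\[
\cL_1\log(h+1/2)=\lambda-\ell+o(G),\qquad
\cL_1F(y)=\lambda F'+O(G^2)=\Lambda\big(A_+H(h)-G_3\big)+o(G).
\]
By (\ref{eq:Phi}), both $s'\Phi$ and $\cS_1\Phi$ are $o(\chi')$. With Proposition \ref{prop:noise} and $s\ge s_-$, this gives
\[
-\cL_1[s(y)\Phi]=-(\lambda-\ell_s)s'\Phi-s\,\cA_1\Phi+s\,\cS_1\Phi-\cI_1[s(y)\Phi]\ge c\chi'-o(G).
\]
Adding the three estimates, we obtain
\[
\cL_1V_1\ge\lambda-\Lambda G_3+\big[\Lambda A_+H(h)-\ell+c\chi'\big]-o(G).
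\]
If $X$ is aligned, the bracket is nonnegative by (\ref{eq:loss}). If not, then $\chi'=1$ and $\ell=O(G)$, so it is again nonnegative.

(d) \emph{Integration.} Follow the process $V_{u(t)}(X(t))$ until (\ref{eq:good}) first fails. Split each of its jumps into the change of $X$ under the old potential, and the change of potential, if any. The latter is nonnegative by (a). The compensated sum of the former is a martingale whose second moment at time $T$ is at most $T^{1+o(1)}$. The potentials themselves are $O(\log n)$ before the stopping time. By (b) and (c), with probability $1-o(1)$,
\[
\Lambda(1-G_3)U-\mu_0\le o(G)+T^{-1/3}=o(G).
\]
Thus $U\le\theta_c(1+(1+O(\eta))G)$. Taking $\eta$ small in terms of $\delta$ proves the theorem.\hfill$\IEEEQEDclosed$

\section{Conclusion}\label{sec:conclusion}

We asked how little effort keeps an infection alive in a network of isolated communities joined by a mobile one. Under ({\bf A1})--({\bf A4}) we established the following.
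\begin{itemize}
\item The best survival probability has a sharp threshold in the duty cycle, with a finite-population correction given by (\ref{eq:water}).
\item A hysteresis policy that observes only the mobile community attains the threshold to this order. Fractional controls, faster switching and observation of the isolated communities cannot reduce the leading term of the correction.
\item For fixed $\eps$, the correction is of order $1/\log(n/\log T)$. It is therefore much larger than the fluctuations of order $n^{-1/2}$ about the fluid limit.
\end{itemize}

Several questions remain. We have not treated polynomial horizons, or horizons $e^{an}$ except in the limit $a\downarrow0$. We have not determined how much more an open-loop policy must spend. Finally, if $\eps>b_k/\mu_0$ for some $k\ge1$, then that community retains the infection longer than the mobile one during a pause. Proposition \ref{prop:J}(i) then fails, and a different analysis is needed.

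\appendices

\section{Properties of the Level $G$}\label{app:level}

\begin{prop}\label{prop:level}
Under ({\bf A1}), ({\bf A2}) and ({\bf A4}), the following hold.
\begin{itemize}
\item[(i)] $G\ge2\sqrt{\alpha/n}$ and $G\to0$.
\item[(ii)] If $t\ge1$ and $t_1,t_2,t_3\in[1/t,t]$, then $t^{-2}G\le G(t_1,t_2,t_3)\le t^2G$.
\item[(iii)] If $L\to\infty$ and $t_1,t_2,t_3>0$ are fixed, then $G(t_1,t_2,t_3)\sim t_3(1-\theta_c)\sigma/L$.
\item[(iv)] In the setting of Theorem \ref{thm:regimes}(b), $G\sim2\sqrt{\alpha/n}\cosh z$. In the setting of Theorem \ref{thm:regimes}(c), $G\sim\alpha\omega/n$.
\end{itemize}
\end{prop}
\begin{IEEEproof}
The integral in (\ref{eq:water}) is continuous and unbounded as a function of $G$. It vanishes at $G=0$ and is strictly increasing where it is positive. So the solution exists and is unique.

(i) We have $\min H=2\sqrt{\alpha/n}$. Let $x_1=\max\{\sqrt n,\omega\}=o(n)$. On $[x_1,\sqrt{nx_1}]$ the function $H$ tends to zero uniformly, and the logarithmic length of this interval tends to infinity. Since $\sigma$ is bounded, $G\to0$.

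(ii) The function $G(\cdot,\cdot,\cdot)$ is nondecreasing in each argument, and $G(t,1,t)=tG$. Substituting $x\mapsto tx$ and using $H(tx)\le tH(x)$ gives $G(t,t,t)\le G(t^2,1,t^2)=t^2G$. The lower bound follows in the same way from $H(x/t)\ge H(x)/t$.

(iii) Consider a trial level $\gamma\asymp\eps/L$. The function $(\gamma-t_1H)_+$ is at most $\gamma$. Within $[t_2\omega,\infty)$, it vanishes outside
\[
\big[\max\{t_2\omega,\,t_1/\gamma\},\ \gamma n/(t_1\alpha)\big],
\]
and it equals $\gamma(1-O(1/L))$ on
\[
\big[\max\{t_2\omega,\,L/\gamma\},\ \gamma n/L\big].
\]
Both intervals have logarithmic length $L+O(\log L)$. So the integral is $(1+o(1))\gamma L$. Now take $\gamma=(1\pm\delta)t_3(1-\theta_c)\sigma/L$ with $\delta$ arbitrarily small.

(iv) In the first setting, substitute $x=\sqrt{n/\alpha}\,e^v$. Then $H=2\sqrt{\alpha/n}\cosh v$, and the lower limit of integration tends to $-\infty$. For fixed $z'\ge0$ and large $n$, the integral at the level $2\sqrt{\alpha/n}\cosh z'$ equals $4\sqrt{\alpha/n}\,(z'\cosh z'-\sinh z')$. This is strictly increasing in $z'$, and $\sqrt n(1-\theta_c)\sigma\to(1-1/R_0)S\tau$. The claim follows.

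In the second setting, $H(x)=(1+o(1))\alpha x/n$ uniformly for $x\ge\omega$. The integral is therefore zero at the level $(1-\delta)\alpha\omega/n$. At the level $(1+\delta)\alpha\omega/n$ it is at least a constant times $\omega/n$, whereas $\sigma=o(\omega/n)$.
\end{IEEEproof}

\section{Exponential Estimates for the Controlled System}\label{app:apriori}

\begin{prop}\label{prop:apriori}
Assume ({\bf A1})--({\bf A4}) and one of Cases 1 and 2. There are constants $Q$, $c>0$ and $0<c_1\le B_-\le1\le B_+$, with $B_\pm=1\pm\eta$ in Case 1, such that the following hold.
\begin{itemize}
\item[(i)] Uniformly over admissible policies, with probability $1-o(1)$ we have $X_k(t)\le Q(X_0(t)+\log T)$ for all $k\ge1$ and $t\le T$.
\item[(ii)] Uniformly over admissible policies, the expected time in $[0,T]$ spent in $\{0<h<B_-\omega\}$ is $O(T^{1-c})$.
\item[(iii)] Under a hysteresis policy with $x_-\ge B_+\omega$ and $x_+=o(n)$, with probability $1-o(1)$ we have $h(X(t))\ge c_1x_-$ for all $t\le T$.
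\end{itemize}
\end{prop}
\begin{IEEEproof}
We use the following fact twice. Suppose that $\varphi\ge0$ and that $\cL_{u(t)}\varphi(X(t))\le d$ before a stopping time $\tau'\le T$, where $d\ge0$. Then $\varphi(X(t))+d(T-t)$, stopped at $\tau'$, is a nonnegative supermartingale. Hence
\begin{equation}\label{eq:max}
P^\pi\Big\{\sup_{t\le\tau'}\varphi(X(t))\ge\xi\Big\}\le\frac{\varphi(X(0))+dT}{\xi}.
\end{equation}

(i) Fix $k\ge1$. Choose $Q'\ge m_k/c_0$ with $m_k\nu_k/Q'<b_k-\eps_0\mu_0$, and let $\varphi=\exp\{\kappa(X_k-Q'X_0)\}$. Then $\varphi(X(0))\le1$. Infections in the mobile community lower $\varphi$, so we may drop them. As $\kappa\downarrow0$,
\[
\frac{\eps\,\cL_u\varphi}{\kappa\varphi}\le-b_kX_k+(m_k\nu_k+\eps_0\mu_0Q')X_0+O(\kappa)(X_k+X_0).
\]
Fix $\kappa>0$ so small that this is nonpositive whenever $X_k\ge Q'X_0$. At all other states $\varphi\le1$, so $\cL_u\varphi\le Cn/\eps$. By (\ref{eq:max}), $\varphi<T^2$ throughout $[0,T]$ with probability $1-o(1)$. On this event $X_k\le Q'X_0+(2/\kappa)\log T$. A union bound over $k$ proves (i).

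For the other two parts, let $\kappa_0=\log R_0$. For $\kappa>0$ and $\iota\in(-1,1)$, put
\[
\rho=1-e^{-\kappa},\qquad v_k=(1+\iota)\frac{\rho m_0\nu_k}{b_k},\qquad
\varphi=\exp\Big\{-\kappa X_0-\eps\sum v_kX_k\Big\}.
\]
Since $\rho\le\kappa$ and $\beta_k/b_k=1+O(\eps)$,
\begin{equation}\label{eq:phih}
-\log\varphi\le\kappa(1+|\iota|)(1+C\eps)\,h .
\end{equation}
We have the exact formula
\[
\frac{\cL_u\varphi}{\varphi}=-\rho q_0^++\rho e^\kappa q_0^-+\sum\big[q_k^-(e^{\eps v_k}-1)-q_k^+(1-e^{-\eps v_k})\big].
\]
Define
\[
N=\mu_0e^\kappa-m_0\gamma_0-(1+\iota)\sum\frac{m_0m_k\nu_k^2}{b_k},\qquad
Z=\rho NX_0+\iota\rho m_0\sum\nu_kX_k .
\]
At $\iota=0$, the sign of $N$ is that of $\kappa-\kappa_0$. With $|X|=X_0+\dots+X_K$,
\begin{equation}\label{eq:Z}
\frac{\cL_u\varphi}{\varphi}\ge Z\ \text{ for all }u,\qquad
\frac{\cL_1\varphi}{\varphi}\le Z+C\Big(\eps\rho^2+\frac{|X|}{n}\Big)|X| ,
\end{equation}
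where $C$ does not depend on $\kappa$ or $\iota$. For the first inequality, bound the infection rates by their unsaturated values at $u=1$, and use $e^x-1\ge x\ge1-e^{-x}$. For the second, expand the exponentials to second order.

(ii) Choose $\kappa>\kappa_0$ and $\iota>0$ such that $N>0$ and $\kappa(1+\iota)(1-\eta)<\kappa_0$. By (\ref{eq:Z}), $\cL_u\varphi\ge c\varphi$ at every $X\ne0$. As $\varphi\le1$, Dynkin's formula gives
\[
\mathbb E^\pi\int_0^T\varphi(X(t))\,\mathbf 1\{X(t)\ne0\}\,dt=O(1).
\]
Take $B_-=1-\eta$ in Case 1, and a small enough constant $B_-$ in Case 2. Then (\ref{eq:phih}) gives $\varphi\ge T^{-(1-c)}$ on $\{h<B_-\omega\}$, for some $c>0$. This proves (ii).

(iii) In Case 1, choose $\kappa<\kappa_0$ and $\iota<0$ such that $N<0$ and
\begin{equation}\label{eq:B}
\kappa(1-|\iota|)B_+>\kappa_0 ,
\end{equation}
with $B_+=1+\eta$. In Case 2, first choose $\iota<0$ such that $N<0$ at $\kappa=0$. For small $\kappa$ we then have $Z\le-c\rho|X|$, with $c$ independent of $\kappa$. Fix $\kappa$ so small that $C\eps_0\rho\le c/2$, and then take $B_+$ large enough for (\ref{eq:B}).

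Stop the process when the bound in (i) first fails. Before that time, $|X|=o(n)$ whenever the control is on, because $X_0\le x_+$. In both cases (\ref{eq:Z}) then gives $\cL_1\varphi\le0$. Whenever the control is off, $X_0>x_-$, so $\cL_0\varphi\le C(n/\eps)e^{-\kappa x_-}$. Also $\varphi(X(0))\le e^{-\kappa x_-}$.

By (\ref{eq:max}), the probability that $\varphi$ reaches $e^{-|\iota|\kappa x_-}$ before the stopping time is at most
\[
T^{1+o(1)}e^{-\kappa(1-|\iota|)x_-},
\]
which tends to zero by (\ref{eq:B}). Together with (i) and (\ref{eq:phih}), this proves (iii) for a small enough constant $c_1$.
\end{IEEEproof}

\end{document}
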